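# Almost Full Spark under 2-D Fourier Sampling on Well Proportioned Convex Apertures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the $K$ rows of the 2-D DFT of an $N\times N$ image whose frequencies are the integer points of a convex region. We assume that, for a fixed $\epsilon>0$, the region lies in a square of side $s\le(1-\epsilon)N$ and contains a square of side $\epsilon s$. The spark of the resulting matrix is only $O(\sqrt K)$. We prove that the fraction of its $K\times K$ minors that vanish nevertheless tends to zero as $N\to\infty$, whether or not $N$ is prime. Generic $k$-sparse images on almost all supports are then determined by their noiseless samples once $K\ge k+C(\epsilon)\log N$. Two deterministic results underlie this. The first describes, up to absolute constants, the independent column sets for a rectangle of consecutive frequencies. The second shows that, at a fixed sampling rate, pseudorandom column sets that do not crowd onto a line pass from independent to spanning at size $(1+o(1))K$.**

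***Index Terms*—Full spark, compressed sensing, two dimensional Fourier sampling, random minors, roots of unity**

## I. Introduction

This paper shows that natural submatrices of the 2-D DFT matrix, which are far from having full spark, have almost all of their maximal minors nonzero. Recall that the spark of a matrix $\boldsymbol A$ with $K$ rows is the size of its smallest dependent set of columns. Full spark means that every $K\times K$ minor is nonzero. We say that a sequence of matrices has *almost full spark* if the fraction of these minors that vanish tends to zero.

In compressed sensing one observes
$$\boldsymbol y=\boldsymbol A\boldsymbol x$$
and seeks a sparse $\boldsymbol x$. All $k$-sparse vectors are identifiable exactly when the spark exceeds $2k$, [2]. In one dimension an interval of frequencies gives a Vandermonde matrix, and hence full spark. Other such sets are studied in [3].

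Biswas, Dasgupta, Jacob and Mudumbai [1] asked what happens in two dimensions. A rectangular grid of frequencies gives a Kronecker product, whose spark is only that of its weaker factor, [1], [4]. They observed that some special sparsity patterns survive this collapse. We ask which patterns survive, and how many.

Earlier results lose either a logarithmic factor or a lower order term. The hyperbolic cross identifies all $k$-sparse vectors from $O(k\log k)$ samples, [5], [6]. Norm estimates for random submatrices, [7], do not reach square submatrices. The closest work is in coding theory, [8], [9]. In particular, Pfister, Sprumont and Zémor [9] show, under mild assumptions, that tensor products of capacity achieving codes achieve erasure capacity. Such results locate the threshold for random column sets up to a factor $1+o(1)$. They do not decide whether exactly $K$ random columns form a basis.

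Our main result, Theorem 7.1, shows that they do, with probability tending to one, for the convex regions described in the abstract. It is a counterpart for 2-D Fourier minors of Komlós's theorem [10] that almost all square $0$–$1$ matrices are nonsingular.

Sections II and III describe the model, and Section IV collects known results. Section V shows that a null vector with small support must crowd onto a line, and describes the independent sets for a rectangle. Section VI finds the threshold for pseudorandom supports. Section VII combines the two to prove almost full spark, and Section VIII concludes.

## II. Background

Cartesian MRI measures the Fourier transform of an object at integer points of k-space, [12]. When the object is expanded in $N\times N$ shifted voxel functions with coefficients $x_{\boldsymbol t}$, the data are, up to known weights,
$$y_{\boldsymbol k}=\sum_{\boldsymbol t}x_{\boldsymbol t}\exp\left(j\frac{2\pi\boldsymbol k^\top\boldsymbol t}{N}\right),\qquad \boldsymbol k\in S.\tag{II.1}$$
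At limited resolution, $S$ fills a convex aperture such as a rectangle or a disk.

The difficulty comes from the finiteness of the pixel grid. If the positions $\boldsymbol t$ were drawn from a density, a square minor would be nonzero almost surely, since it is a nonzero analytic function of them. On the grid, for an aperture of width $s$, the corresponding degree count bounds the probability of singularity by $O(s^3/N)$. This is informative only for $s=o(N^{1/3})$, whereas in imaging $s$ is proportional to $N$.

## III. Notation and Preliminaries

Put $\mathbb Z_N=\{0,\dots,N-1\}$ and $\omega=e^{j2\pi/N}$. *Pixels* are elements of $\mathbb Z_N^2$, with arithmetic modulo $N$. Squares have sides parallel to the axes. The symbol $|\cdot|$ denotes cardinality, length or area, as appropriate. For finite $S\subset\mathbb Z^2$ let
$$\boldsymbol W^{(2)}(S)=\left[\omega^{\boldsymbol k^\top\boldsymbol t}\right]_{\boldsymbol k\in S,\ \boldsymbol t\in\mathbb Z_N^2},\qquad K=|S|.$$
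Let $r_S(T)$ be the rank of the columns indexed by $T\subset\mathbb Z_N^2$. Call $T$ *independent* if $r_S(T)=|T|$, and *spanning* if $r_S(T)=K$. A *null vector* is a nonzero element of the kernel of $\boldsymbol W^{(2)}(S)$.

Let $\mathcal P(S)$ be the space of Laurent polynomials in $x,y$ with exponents in $S$, and write $f(\boldsymbol t)$ for $f(\omega^{t_1},\omega^{t_2})$. Then $r_S(T)$ is the dimension of the restriction of $\mathcal P(S)$ to $T$. In particular, $T$ is spanning iff no nonzero member of $\mathcal P(S)$ vanishes on it. The *bidegree* of a polynomial is the pair of its degrees in $x$ and $y$.

For coprime integers $u,v$, a *line with normal* $(u,v)$ is a set
$$\{\boldsymbol t: ut_1+vt_2\equiv c \bmod N\}=\{\boldsymbol t_0+i(v,-u): i\in\mathbb Z_N\}.\tag{III.1}$$
Each line has $N$ pixels, and there are at most $N^3$ distinct lines. The line $t_1=i$ is the $i$-th *slice*.

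The following assumption defines a well proportioned aperture. The number $0<\epsilon<1$ is fixed.

*Assumption 3.1:* The set $S=\mathcal C\cap\mathbb Z^2$ is nonempty, where $\mathcal C$ is compact and convex, lies in a square of side $s\le(1-\epsilon)N$, and contains a square of side $\epsilon s$.

Counting the unit cells that meet the boundary of $\mathcal C$ gives $K=|\mathcal C|+O(s+1)$.

*Lemma 3.1:* The following hold for any finite $S$.

(i) Integer translations of $S$ do not change $r_S$. If $a$ is coprime with $N$, then $r_S(aT+\boldsymbol b)=r_S(T)$ for every pixel $\boldsymbol b$.

(ii) Suppose $S'+S''\subset S$, $\boldsymbol W^{(2)}(S)\boldsymbol z=0$ and $g\in\mathcal P(S'')$. Then the pointwise product $g\boldsymbol z$ satisfies $\boldsymbol W^{(2)}(S')(g\boldsymbol z)=0$.

*Proof:* Translations rescale rows or columns. The automorphism $\omega\mapsto\omega^a$ of $\mathbb Q(\omega)$ preserves rank and carries the columns indexed by $T$ to those indexed by $aT$. This proves (i). For (ii), note that $fg\in\mathcal P(S)$ for all $f\in\mathcal P(S')$. ■

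## IV. Known Results on Curves and Exponentials

The first result that we need is due to Beukers and Smyth, [13].

*Theorem 4.1:* Let $f$ be a nonzero complex Laurent polynomial whose Newton polygon has area $V$. Suppose $f$ has more than $22V$ zeros whose coordinates are both roots of unity. Then $f$ has a factor $x^uy^v-\zeta$, where $(u,v)\ne(0,0)$ and $\zeta$ is a root of unity.

The next lemma is a standard consequence of duality on curves, [14].

*Lemma 4.1:* Let $f$ be an irreducible polynomial of bidegree $(d_1,d_2)$, and let $m'\ge d_1$ and $n'\ge d_2$ be integers. Let $Z\subset\mathbb C^2$ be a finite set of zeros of $f$. If polynomials of bidegree at most $(m',n')$ cannot take arbitrary values on $Z$, then
$$|Z|\ge d_2m'+d_1n'-2(d_1d_2-d_1-d_2).$$

*Proof:* Let $Y$ be the closure of $\{f=0\}$ in $\mathbb P^1\times\mathbb P^1$. It is an integral curve of arithmetic genus $g=(d_1-1)(d_2-1)$, with invertible dualizing sheaf $\omega_Y$. As $H^1(\mathcal O(m'-d_1,n'-d_2))=0$, every section of $\mathcal O_Y(m',n')$ comes from a polynomial of bidegree at most $(m',n')$. Hence the subsheaf $\mathcal F$ of sections vanishing on $Z$ has $H^1(\mathcal F)\neq0$.

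Serre duality gives a nonzero map $\mathcal F\to\omega_Y$. Both sheaves are torsion free of rank one, so the map is injective with cokernel of finite length. Comparing Euler characteristics gives
$$d_2m'+d_1n'+1-g-|Z|\le g-1,$$
which is the claim. ■

The following theorem is due to Kahane and Beurling; see [16], [17].

*Theorem 4.2:* Suppose $\Gamma\subset\mathbb Z$ has at most $\beta h+O(1)$ elements among any $h$ consecutive integers. Let $J$ be an interval with $|J|>\beta$. Then there is a $c>0$ such that all finitely supported $(z_i)_{i\in\Gamma}$ obey
$$\int_J\Big|\sum_{i\in\Gamma}z_ie^{j2\pi i\xi}\Big|^2d\xi\ \ge\ c\sum_{i\in\Gamma}|z_i|^2.\tag{IV.1}$$

We need a uniform version. Given an integer $M\ge1$ and $\beta>0$, call a finite set of integers *$\beta$-thin* if it has at most $\beta h+2M$ elements among any $h$ consecutive integers.

*Lemma 4.2:* Given $M$ and $0<\beta<\beta'$, one constant $c>0$ serves in (IV.1) for all $\beta$-thin $\Gamma$ and all intervals with $|J|\ge\beta'$.

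*Proof:* There are countably many $\beta$-thin sets. Place translates of all of them one after another, separated by at least $2M/\beta$ unused integers. The union still has at most $\beta h+2M$ elements among any $h$ consecutive integers. Apply Theorem 4.2 to it with $J=[0,\beta']$. Translating $\Gamma$ or $J$ does not affect the constant. ■

## V. Null Vectors with Small Support

It is a classical principle that a small set on which interpolation fails must concentrate on a curve, [15]. We show that on the pixel grid this curve is a line.

*Lemma 5.1:* Suppose $S$ contains a translate of $\mathbb Z_m\times\mathbb Z_n$, and $0<\kappa\le1/12$. Let $\boldsymbol z$ be a null vector with at most $\kappa^2mn$ nonzero entries. Then there are a polynomial $g$ of bidegree at most $(\kappa m,\kappa n)$ and a line, with normal $(u,v)$, such that the support of $g\boldsymbol z$ lies in this line and has more than $(1-\kappa)(|v|m+|u|n)$ elements.

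*Proof:* After multiplying $\boldsymbol z$ by a monomial, we may take the translate to be $\mathbb Z_m\times\mathbb Z_n$ itself. Put $D_1=\lfloor\kappa m\rfloor$ and $D_2=\lfloor\kappa n\rfloor$. As $(D_1+1)(D_2+1)>\kappa^2mn$, some nonzero polynomial of bidegree at most $(D_1,D_2)$ vanishes on the support of $\boldsymbol z$. Choose one of least total degree and write it as $fg$, with $f$ irreducible of bidegree $(d_1,d_2)$.

By minimality $g\boldsymbol z\neq0$, and $f$ vanishes on its support $Z$. By Lemma 3.1(ii), $g\boldsymbol z$ annihilates all polynomials of bidegree at most
$$(m',n')=(m-1-D_1+d_1,\ n-1-D_2+d_2).$$
Lemma 4.1 therefore gives
$$|Z|\ge d_2(m+1-D_1)+d_1(n+1-D_2)>(1-\kappa)(d_2m+d_1n).\tag{V.1}$$
Since $d_1\le\kappa m$ and $d_2\le\kappa n$, we also have
$$22d_1d_2\le11\kappa(d_2m+d_1n)\le(1-\kappa)(d_2m+d_1n).$$
The Newton polygon of $f$ has area at most $d_1d_2$. By Theorem 4.1 and irreducibility, $f$ equals $x^uy^v-\zeta$ up to a monomial factor, with $u,v$ coprime. As $f$ vanishes at a pixel, $\zeta$ is a power of $\omega$. Thus $Z$ lies in a line with normal $(u,v)$, and $(d_1,d_2)=(|u|,|v|)$. The claim follows from (V.1). ■

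For rectangles we obtain necessary and sufficient conditions that differ only in their constants.

*Theorem 5.1:* Let $S=\mathbb Z_m\times\mathbb Z_n$, with $N$ arbitrary.

(i) If $T$ is independent, then $|T|\le mn$, and every line with normal $(u,v)$ contains at most $|v|m+|u|n$ points of $T$.

(ii) Let $0<\kappa\le1/12$. If $|T|\le\kappa^2mn$, and every line with normal $(u,v)$ contains at most $(1-\kappa)(|v|m+|u|n)$ points of $T$, then $T$ is independent.

*Proof:* On the line (III.1), row $\boldsymbol k$ is a scalar multiple of $(\omega^{i(vk_1-uk_2)})_{i\in\mathbb Z_N}$. The integer $vk_1-uk_2$ takes at most $|v|m+|u|n$ values on $S$. This proves (i). Part (ii) is immediate from Lemma 5.1. ■

The usual Prony argument, [18], turns this into recovery for all amplitudes.

*Corollary 5.1:* Suppose $T\cup\{\boldsymbol t\}$ satisfies the conditions of Theorem 5.1(ii) for every pixel $\boldsymbol t$. Then any $\boldsymbol x$ with support $T$ is the only $|T|$-sparse vector with its samples on $\mathbb Z_{2m-1}\times\mathbb Z_{2n-1}$. It can be found from them by linear algebra.

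*Proof:* Let $\boldsymbol A=\boldsymbol W^{(2)}(\mathbb Z_m\times\mathbb Z_n)$. The entries of $\boldsymbol H=\boldsymbol A\,\mathrm{diag}(\boldsymbol x)\boldsymbol A^\top$ are the given samples. Its range is the span of the columns of $\boldsymbol A$ indexed by $T$, and contains no other column. This identifies $T$, and then $\boldsymbol x$. The columns supporting any $|T|$-sparse vector with the same samples must span that same range. Such a vector is thus supported on $T$, and equals $\boldsymbol x$. ■

We now turn to convex apertures. Under Assumption 3.1, call a set of pixels *balanced* if no line contains more than $K/N+s^{2/3}$ of its points.

*Lemma 5.2:* Under Assumption 3.1 there are $c,s_0>0$, depending only on $\epsilon$, such that for $s\ge s_0$ every null vector with balanced support has at least $cK$ nonzero entries.

*Proof:* Implied constants depend only on $\epsilon$. Put $m=\lfloor\epsilon s\rfloor$ and $\kappa=\epsilon/12$. As $K\le(s+1)^2$, it suffices to exclude a balanced support of size at most $\kappa^2m^2$. Given such a null vector $\boldsymbol z$, take $g$ and $(u,v)$ from Lemma 5.1, with $n=m$. A balanced set has at most $2s$ points on a line when $s$ is large. Hence $|u|+|v|=O(1)$.

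Let $\boldsymbol q$ be the lower left corner of the square of side $\epsilon s$ in $\mathcal C$, and put $\mathcal C'=(1-\kappa)\mathcal C+\kappa\boldsymbol q$. By convexity $\mathcal C'+[0,\kappa m]^2\subset\mathcal C$. Write $y_i$ for the value of $g\boldsymbol z$ at the $i$-th point of the line (III.1). Lemma 3.1(ii) gives
$$\sum_{i\in\mathbb Z_N}y_i\,\omega^{i(vk_1-uk_2)}=0\qquad\text{for all }\boldsymbol k\in\mathcal C'\cap\mathbb Z^2.\tag{V.2}$$

For real $h$, let $\chi(h)$ be the length of the chord $\mathcal C'\cap\{vk_1-uk_2=h\}$, measured in multiples of the vector $(u,v)$. The function $\chi$ is at most $s$, is concave on its support, and has integral $(1-\kappa)^2|\mathcal C|$. Its support has length $O(s)$. So $\{\chi\ge1\}$ is an interval of length at least $(1-\kappa)^2K/s-O(1)$.

For each integer $h$ in this interval the chord contains an integer point, so (V.2) gives $\sum_iy_i\omega^{ih}=0$. By the Vandermonde argument, $g\boldsymbol z$ has at least $(1-\epsilon/6)K/s-O(1)$ nonzero entries on the line. Balance allows at most $(1-\epsilon)K/s+s^{2/3}$. As $K/s\ge\epsilon^2s-O(1)$, this is a contradiction for large $s$. ■

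## VI. Rank on Pseudorandom Supports

In this section $N\to\infty$ along any sequence. We suppress the dependence of sets and functions on $N$.

*Assumption 6.1:* We have $S=\mathcal C\cap\mathbb Z^2$, with $\mathcal C$ compact and convex. The sets $\mathcal C/N$ converge in the Hausdorff metric to a compact convex set $\Omega$, which has nonempty interior and lies in a square of side $\sigma<1$.

Then $K/N^2\to|\Omega|$, and each compact subset of the interior of $\Omega$ eventually lies in $\mathcal C/N$.

Lemma 3.1(i) lets us dilate a support at random without changing its rank. We shall bound that rank from below by a log determinant that depends, up to a small error, only on local patterns in the dilated support. This combines the comparison with a model density used in [19] and the polynomial approximation of spectral quantities used in [20].

Let $a$ be a uniformly random unit modulo $N$, and $\boldsymbol b$ an independent uniformly random pixel. For real $g$ on $\mathbb Z_N^2$ define
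$$\|g\|_L=\max\Big|\mathbb E\,g(\boldsymbol b)\prod_{\boldsymbol e}g_{\boldsymbol e}(\boldsymbol b+a\boldsymbol e)\Big|.\tag{VI.1}$$
Here $\boldsymbol e$ ranges over the nonzero vectors of $\{-L,\dots,L\}^2$, and the maximum is over all $g_{\boldsymbol e}:\mathbb Z_N^2\to[-1,1]$. Call $g$ *negligible* if $\|g\|_L\to0$ for every fixed $L\ge1$. Call $T$ *pseudorandom with density $p$* if $1_T-p$ is negligible. Taking all $g_{\boldsymbol e}=1$ shows that then $|T|/N^2\to p$.

*Lemma 6.1:* Let $T$ be a uniformly random set of $k$ pixels. For fixed $L$, $\mathbb E\|1_T-k/N^2\|_L\to0$, uniformly in $k$.

*Proof:* Put $g=1_T-k/N^2$, and list the vectors in (VI.1) as $\boldsymbol e_1,\dots,\boldsymbol e_d$. Let $a$ range over all of $\mathbb Z_N$, inserting the indicator that it is a unit. This costs a factor $N/\varphi(N)=N^{o(1)}$, where $\varphi$ is Euler's function. Substitute
$$a=h_1+\dots+h_d,\qquad \boldsymbol b=\boldsymbol y-\sum_ih_i\boldsymbol e_i,$$
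with $\boldsymbol y,h_1,\dots,h_d$ independent and uniform. The indicator does not depend on $\boldsymbol y$, and $\boldsymbol b+a\boldsymbol e_i$ does not depend on $h_i$. Applying the Cauchy–Schwarz inequality once for each variable removes all factors but $g$, and gives
$$\left(\frac{\varphi(N)}N\|g\|_L\right)^{2^{d+1}}\le\mathbb E\prod_{\iota\in\{0,1\}^{d+1}}g\Big(\boldsymbol y^{\iota_0}-\sum_ih_i^{\iota_i}\boldsymbol e_i\Big).$$
The superscripts index two independent copies of each variable.

Two given arguments in the product coincide with probability at most $L/N$. For distinct arguments, the mean of the product over $T$ is $O_L(N^{-2})$, by comparing sampling with and without replacement. The right side thus has mean $O_L(1/N)$ over $T$, and the result follows. ■

The next lemma says that a random dilation equalizes local densities.

*Lemma 6.2:* There are numbers $\delta_M\to0$ with the following property. For every $N$ and every $g:\mathbb Z_N\to[0,1]$ with average $\bar g$,
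$$\mathbb E\Big|\frac1M\sum_{i=0}^{M-1}g(b+ai)-\bar g\Big|\le\delta_M,$$
where $b$ is uniform in $\mathbb Z_N$ and independent of $a$.

*Proof:* By Parseval's identity it suffices to show that $\mathbb E|M^{-1}\sum_i\omega^{aki}|^2\to0$ as $M\to\infty$, uniformly in $N$ and $k\not\equiv0$. Modulo one, $ak/N$ is uniform on the reduced fractions with some denominator $d\ge2$. When its distance from $\mathbb Z$ exceeds $M^{-1/2}$, the squared average is at most $1/(4M)$. The opposite event is impossible if $d<\sqrt M$. Otherwise, by Möbius inversion, it has probability at most $2M^{-1/2}+2\nu(d)/\varphi(d)$, where $\nu(d)$ counts the divisors of $d$. Finally, $\nu(d)/\varphi(d)\to0$ as $d\to\infty$. ■

For the next three lemmas, fix $0<p<|\Omega|$. Choose a compact convex $\Omega_0$ in the interior of $\Omega$, with $|\Omega_0|>p$. Choose a continuous $\psi$, with values in $[0,1]$, that equals one on $\Omega_0$ and is supported in the interior of $\Omega$. Extend it periodically with respect to $\mathbb Z^2$. With $\hat{\boldsymbol z}(\boldsymbol\xi)=\sum_{\boldsymbol t}z_{\boldsymbol t}e^{j2\pi\boldsymbol\xi^\top\boldsymbol t}$, define a Hermitian matrix $\boldsymbol P$ by
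$$\boldsymbol z^*\boldsymbol P\boldsymbol z=\frac1{N^2}\sum_{\boldsymbol k\in\mathbb Z_N^2}\psi(\boldsymbol k/N)\,|\hat{\boldsymbol z}(\boldsymbol k/N)|^2.$$
Then $0\preceq\boldsymbol P\preceq\boldsymbol I$. For large $N$, the principal submatrix $\boldsymbol P_T$ has rank at most $r_S(T)$. So for $\Lambda>0$,
$$\Phi(T):=\log\det(\boldsymbol I+\Lambda\boldsymbol P_T)\le r_S(T)\log(1+\Lambda).\tag{VI.2}$$

We first exhibit sets on which $\boldsymbol P$ is well conditioned. Given an integer $q$, let $J_l$ be the set of $\xi_2$ for which $\{\xi_1:\boldsymbol\xi\in\Omega_0\}$ has length greater than $(l+1)/q$. By convexity $J_l$ is an interval. Let $l=1,\dots,q_0$ be the positive indices with $|J_l|>0$, so that $q_0\le\sigma q$. As $q\to\infty$, the sum $B=q^{-1}\sum_l|J_l|$ tends to $|\Omega_0|$. Fix $q$ with $B>p$, and put $\beta_l=p|J_l|/B$. Then
$$0<\beta_l<|J_l|\le\sigma,\qquad \sum_{l=1}^{q_0}\beta_l=pq.\tag{VI.3}$$

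Cut $\mathbb Z_N$ into $\lfloor N/M\rfloor$ blocks of $M$ consecutive integers, and a remainder. A subset is *$\beta$-regular* if it avoids the remainder and has at most $\beta M$ points in each block. Call $Y\subset\mathbb Z_N^2$ a *staircase* if there are disjoint $(1/q)$-regular sets $I_1,\dots,I_{q_0}$ such that the $i$-th slice of $Y$ is $\beta_l$-regular for $i\in I_l$, and all other slices are empty. The next proof is a quantitative form of the peeling argument in [6].

*Lemma 6.3:* For each $M$ there is a $c_M>0$, independent of $N$, such that $\boldsymbol P_Y\succeq c_M\boldsymbol I$ for every staircase $Y$.

*Proof:* View $Y$ as a subset of $\mathbb Z^2$, and let $\boldsymbol y$ be supported on $Y+N\{0,\dots,R-1\}^2$. Let $\boldsymbol y_l$ be its part on the slices indexed by $I_l+N\mathbb Z$. The nonempty slices of $\boldsymbol y_1+\dots+\boldsymbol y_l$ are indexed by an $(l/q)$-thin set, and each slice of $\boldsymbol y_l$ has $\beta_l$-thin support.

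Apply Lemma 4.2 in $\xi_1$ for each $\xi_2\in J_l$. Keep only the slices of $\boldsymbol y_l$ in the resulting sum, and apply the lemma again in $\xi_2$ on $J_l$. With $c>0$ independent of $N$, $R$ and $Y$, we get
$$c\|\boldsymbol y_l\|_2\le\|\hat{\boldsymbol y}_1+\dots+\hat{\boldsymbol y}_l\|_{L^2(\Omega_0)}\le\|\hat{\boldsymbol y}\|_{L^2(\Omega_0)}+\sum_{l'>l}\|\boldsymbol y_{l'}\|_2.$$
Downward induction on $l$ yields
$$c_M\|\boldsymbol y\|_2^2\le\int_{[0,1]^2}\psi\,|\hat{\boldsymbol y}|^2.$$

Now let $\boldsymbol y$ consist of $R^2$ periodic copies of a vector $\boldsymbol z$ supported on $Y$. Then $|\hat{\boldsymbol y}|^2/R^2$ is $|\hat{\boldsymbol z}|^2$ times a product of Fejér kernels in $N\xi_1$ and $N\xi_2$. As $\psi$ is continuous, letting $R\to\infty$ gives $c_M\|\boldsymbol z\|_2^2\le\boldsymbol z^*\boldsymbol P\boldsymbol z$. ■

For $w:\mathbb Z_N^2\to[0,1]$, let $X_w$ contain each pixel $\boldsymbol t$ independently with probability $w(\boldsymbol t)$. Let $\gamma(\boldsymbol t)=a\boldsymbol t+\boldsymbol b$, independent of $X_w$.

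*Lemma 6.4:* Suppose $w$ and $\rho$ take values in $[0,1]$, and $w-\rho$ is negligible. Then for fixed $\Lambda$,
$$\mathbb E\,\Phi(\gamma^{-1}X_w)=\mathbb E\,\Phi(\gamma^{-1}X_\rho)+o(N^2).$$

*Proof:* Fix $\tau>0$. With $\boldsymbol D=\mathrm{diag}(1_T)$, we have $\Phi(T)=\mathrm{tr}\log(\boldsymbol I+\Lambda\boldsymbol D\boldsymbol P\boldsymbol D)$. Choose a polynomial $Q$ within $\tau$ of $\log(1+\Lambda x)$ on $[0,1]$. Then approximate $\psi$ uniformly by a trigonometric polynomial, so closely that the corresponding matrix $\boldsymbol P'$ obeys
$$\|Q(\boldsymbol D\boldsymbol P\boldsymbol D)-Q(\boldsymbol D\boldsymbol P'\boldsymbol D)\|\le\tau$$
in operator norm, for all $N$ and $T$.

The matrix $\boldsymbol P'$ is a fixed finite combination of shifts. Expanding the trace gives, for large $N$ and all $T$,
$$\Big|\Phi(T)-\sum_Vc_V\sum_{\boldsymbol t}\prod_{\boldsymbol e\in V}1_T(\boldsymbol t+\boldsymbol e)\Big|\le2\tau N^2.$$
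Here $V$ ranges over finitely many finite subsets of $\mathbb Z^2$. Neither they nor the $c_V$ depend on $N$ or $T$.

For large $N$ the elements of each $V$ are distinct modulo $N$. So for $T=\gamma^{-1}X_w$ the product has mean $\mathbb E\prod_{\boldsymbol e\in V}w(\boldsymbol b+a\boldsymbol e)$. Replacing $w$ by $\rho$ one factor at a time changes this by at most $|V|\,\|w-\rho\|_L$, for a fixed $L$. As $\tau$ is arbitrary, the result follows. ■

*Lemma 6.5:* Suppose Assumption 6.1 holds. Let $\rho$ be a positive function with $\min\rho\ge\sigma\max\rho$, whose average tends to $p\in(0,|\Omega|)$. Let $w$ take values in $[0,1]$, with $w-\rho$ negligible. Then
$$r_S(\mathrm{supp}\,w)\ge pN^2-o(N^2).$$

*Proof:* Rescale $\rho$ by a factor $1+o(1)$ so that its average is $p$. Then $\rho\le p/\sigma<1$. Let $\mu(i)$ be its average on the $i$-th slice.

Independently for each $i$, give the $i$-th slice the label $l\in\{1,\dots,q_0\}$ with probability $\mu(i)/(pq)$, and no label otherwise. This is possible because $q_0\le\sigma q$ and $\mu(i)\le p/\sigma$. Form $\rho^*$ by multiplying $\rho$ on the $i$-th slice by $\beta_l/\mu(i)$ if its label is $l$, and by zero if it has none. By (VI.3), each multiplier has mean one, and $\rho^*\le\sigma\max\rho/\min\rho\le1$.

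The set function $\Phi$ is nondecreasing, and it is submodular by the Hadamard–Fischer inequality, [22]. For fixed $\gamma$, the multilinear function $\rho\mapsto\mathbb E\,\Phi(\gamma^{-1}X_\rho)$ therefore has nonpositive second partial derivatives. Hence it is concave in every nonnegative direction, as observed in [21]. Jensen's inequality, applied one slice at a time, gives
$$\mathbb E\,\Phi(\gamma^{-1}X_\rho)\ge\mathbb E\,\Phi(\gamma^{-1}X_{\rho^*}).\tag{VI.4}$$

We now prune $\gamma^{-1}X_{\rho^*}$ to a staircase. The map $\gamma^{-1}$ carries slices to slices, and we carry the labels along. Fix a block and a label. Given $\gamma$, the number of slices in this block with this label is a sum of $M$ independent indicators. Its conditional mean is the sum of $\mu/(pq)$ along a progression as in Lemma 6.2, and $\mu/(pq)$ has average $1/q$. So its expected excess over $\lfloor M/q\rfloor$ is at most $1+\sqrt M+M\delta_M$.

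Next condition on the labels, and fix a slice of $X_{\rho^*}$ with label $l$. On it $\rho^*$ has average $\beta_l$. The same bound therefore holds, in each block, for the expected number of points of its preimage in excess of $\lfloor\beta_lM\rfloor$.

Delete the excess slices, the excess points, and all pixels with a coordinate in the remainder. This leaves a staircase $Y$ with
$$\mathbb E|Y|\ge(p-\tau_M)N^2-2MN,\qquad \tau_M=(q+1)(M^{-1}+M^{-1/2}+\delta_M).$$
By Lemma 6.3, $\Phi(\gamma^{-1}X_{\rho^*})\ge|Y|\log(1+c_M\Lambda)$. By (VI.2) and Lemma 3.1(i), $\Phi(\gamma^{-1}X_w)\le r_S(\mathrm{supp}\,w)\log(1+\Lambda)$. Combining these with (VI.4) and Lemma 6.4 gives
$$\liminf_{N\to\infty}\frac{r_S(\mathrm{supp}\,w)}{N^2}\ge(p-\tau_M)\frac{\log(1+c_M\Lambda)}{\log(1+\Lambda)}.$$
Let $\Lambda\to\infty$, and then $M\to\infty$. ■

We can now locate the threshold. In part (iii) below, the added set is arbitrary and may depend on $T$.

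*Theorem 6.1:* Suppose Assumption 6.1 holds and $T$ is pseudorandom with density $p$. The following hold for all large $N$.

(i) If $p<|\Omega|$ and no line contains more than $K/N$ points of $T$, then $T$ is independent.

(ii) If $p>|\Omega|$, then $T$ is spanning.

(iii) If $p=|\Omega|$, and $U$ is disjoint from $T$ with $\liminf|U|/N^2>0$, then $T\cup U$ is spanning.

*Proof:* For (i), suppose that along a subsequence a null vector $\boldsymbol z$ has support $Z\subset T$. Assumption 3.1 eventually holds for some fixed $\epsilon$, with $s$ proportional to $N$. Lemma 5.2 gives $\liminf|Z|/N^2>0$. In particular $p>0$.

Choose a compact convex $\Omega'$ with $|\Omega'|>p$, and $\kappa>0$, such that $\Omega'+[0,\kappa]^2$ lies in the interior of $\Omega$. Put $S'=N\Omega'\cap\mathbb Z^2$, $m=\lfloor\kappa N\rfloor$ and $S''=\mathbb Z_m\times\mathbb Z_m$. Applying Lemma 3.1(ii) to all $g\in\mathcal P(S'')$ gives
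$$|T|-r_{S'}(T)\ge r_{S''}(Z)\ge m^2|Z|/N^2.$$
The last inequality holds because every translate of an $m\times m$ box of pixels is independent for $S''$, and some translate contains that many points of $Z$. But Lemma 6.5, with $w=1_T$ and $\rho=p$, makes the left side $o(N^2)$. This is a contradiction.

For (ii) and (iii), choose $\eta>0$ with $(1+\eta)^2\sigma<1$. In case (ii), require also that $(1+\eta)|\Omega|\le p$, and put
$$\delta=1,\qquad\rho=(1+\eta)|\Omega|,\qquad w=(\rho/p)1_T.$$
In case (iii), shrink $U$ so that $|U|/N^2\to\delta>0$, and put
$$\rho=|\Omega|(1+\eta1_U),\qquad w=1_T+\eta|\Omega|1_U.$$
In both cases $0\le w\le1$, $w-\rho$ is negligible, and $\max\rho\le(1+\eta)\min\rho$. The average of $\rho$ tends to $(1+\eta\delta)|\Omega|$. Choose $\lambda$ with
$$\sqrt{1+\eta\delta}<\lambda<1+\eta\delta/2,\tag{VI.5}$$
and let $S'=\lambda\mathcal C\cap\mathbb Z^2$. The limit $\lambda\Omega$ has area greater than $(1+\eta\delta)|\Omega|$, and lies in a square of side $\lambda\sigma<1/(1+\eta)$. Lemma 6.5 thus applies to $S'$, and gives
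$$r_{S'}(\mathrm{supp}\,w)\ge(1+\eta\delta)|\Omega|N^2-o(N^2).\tag{VI.6}$$

Suppose that, along a subsequence, a nonzero $f\in\mathcal P(S)$ vanishes on $\mathrm{supp}\,w$. Let $S''=(\lambda-1)\mathcal C\cap\mathbb Z^2$. By convexity $S+S''\subset S'$. So $f\mathcal P(S'')$ is a subspace of $\mathcal P(S')$, of dimension $|S''|$, that vanishes on $\mathrm{supp}\,w$. Therefore
$$r_{S'}(\mathrm{supp}\,w)\le|S'|-|S''|=(2\lambda-1)|\Omega|N^2+o(N^2).$$
By (VI.5), this contradicts (VI.6). ■

## VII. Almost Full Spark on a Convex Aperture

We first check that random supports are balanced, with room for one more pixel.

*Lemma 7.1:* Suppose Assumption 3.1 holds and $s\to\infty$. Let $T$ be a uniformly random set of $K$ pixels. With probability tending to one, $T\cup\{\boldsymbol t\}$ is balanced for every pixel $\boldsymbol t$.

*Proof:* The number of points of $T$ on a given line is hypergeometric, with mean $K/N\le2s$. If $s\ge N^{1/4}$, it exceeds its mean by $s^{2/3}-1$ with probability at most $\exp(-c's^{1/3})$, for an absolute $c'>0$. This is Bernstein's inequality, which remains valid without replacement, [23]. If $s<N^{1/4}$, it is at least $8$ with probability at most $(K/N)^8=O(N^{-4})$. In either case, sum over the at most $N^3$ lines. ■

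The main theorem now follows by a scheme familiar from random matrix theory, [10], [11]. A dependence must involve many columns, while any one column is unlikely to lie in the span of the others.

*Theorem 7.1:* Fix $0<\epsilon<1$. As $N\to\infty$, the fraction of the $K\times K$ minors of $\boldsymbol W^{(2)}(S)$ that vanish tends to zero, uniformly over all $S$ satisfying Assumption 3.1.

*Proof:* It suffices to show that every sequence of such sets, with $N\to\infty$, has a subsequence along which the fraction tends to zero. Let $T$ be a uniformly random set of $K$ pixels. Let $\boldsymbol t$ be a uniformly random element of $T$, and put $T^-=T\setminus\{\boldsymbol t\}$. Then $T^-$ is a uniformly random set of $K-1$ pixels, and given $T^-$, the pixel $\boldsymbol t$ is uniform in its complement.

Let $h$ be the probability that column $\boldsymbol t$ lies in the span of the columns indexed by $T^-$. For each $T^-$, choose a nonzero $f\in\mathcal P(S)$ that vanishes on it. Let $U$ be the set of the other pixels at which $f$ vanishes. If column $\boldsymbol t$ lies in that span, then $\boldsymbol t\in U$. Hence
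$$h\le\frac{\mathbb E|U|}{N^2-K+1}=O\left(\frac{\mathbb E|U|}{N^2}\right).\tag{VII.1}$$
Up to a monomial factor, $f$ has bidegree at most $(s,s)$. So $|U|\le2sN$, and $h=O(s/N)$. If $s$ is bounded along a subsequence, then $\Pr(T\text{ is dependent})\le Kh\to0$ there. We may thus assume that $s\to\infty$ and $s/N\to\sigma\le1-\epsilon$.

We claim that $h\to0$ along a subsequence. This is clear if $\sigma=0$. If $\sigma>0$, translate each $\mathcal C$ by an integer vector and apply Blaschke's selection theorem, so that Assumption 6.1 holds. Suppose that, for some $\delta>0$, $\Pr(|U|\ge\delta N^2)\ge\delta$ for infinitely many $N$. By Lemma 6.1 and a diagonal argument over $L$, we can choose outcomes in these events for which $T^-$ is pseudorandom with density $|\Omega|$. Theorem 6.1(iii) says that $T^-\cup U$ is eventually spanning, although $f$ vanishes on it. This contradiction shows that $\mathbb E|U|=o(N^2)$, and the claim follows from (VII.1).

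Finally, suppose $T$ is balanced and dependent. By Lemma 5.2, at least $cK$ of its columns lie in the span of the others. Therefore
$$\Pr(T\text{ is dependent})\le\Pr(T\text{ is not balanced})+h/c.$$
The right side tends to zero by Lemma 7.1. ■

The next theorem gives the consequence for recovery when the support is unknown.

*Theorem 7.2:* For each $0<\epsilon<1$ there is a $C$ with the following property. Suppose Assumption 3.1 holds and $1\le k\le K-C\log N$. Let $T$ be a uniformly random set of $k$ pixels. With probability tending to one as $N\to\infty$, uniformly in $S$ and $k$, every $\boldsymbol x\in\mathbb C^T$ outside a finite union of proper subspaces is the only $k$-sparse vector with the samples $\boldsymbol W^{(2)}(S)\boldsymbol x$.

*Proof:* Take $C=6/c$, with $c$ from Lemma 5.2. The hypothesis forces $s\to\infty$. Generate $T$ by deleting $K-k$ random elements from a uniformly random set $T^+$ of $K$ pixels. By Theorem 7.1 and Lemma 7.1, we may assume that $T^+$ is a basis, and remains balanced when any pixel is added.

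By Lemma 5.2, the expansion in this basis of any column outside $T^+$ uses at least $cK-1\ge cK/2$ columns. All of these remain in $T$ with probability at most $(1-c/2)^{K-k}\le N^{-3}$. Thus, with probability tending to one, $T$ is independent and its span contains no other column.

In that event, let $T'\ne T$ have at most $k$ elements. If the span of $T'$ contained that of $T$, the two would be equal, forcing $T'\subset T$ and then $T'=T$. So the span of $T'$ meets that of $T$ in a proper subspace. It remains to exclude the preimages of these finitely many subspaces. ■

If $\boldsymbol D$ is an integer matrix whose determinant is coprime with $N$, then $\boldsymbol W^{(2)}(\boldsymbol DS)$ is a column permutation of $\boldsymbol W^{(2)}(S)$. Theorems 7.1 and 7.2 therefore hold for $\boldsymbol DS$ as well. Starting from a rectangle that satisfies Assumption 3.1, a diagonal $\boldsymbol D$ gives a rectangular subgrid of [1] with steps coprime with $N$. A shear gives equally spaced parallel lines of any integer slope.

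Neither geometric condition in Assumption 3.1 can simply be omitted. Let $N$ be even. For $S=\mathbb Z_N\times\mathbb Z_{N/2}$, a basis must have exactly $N/2$ pixels in every slice. For $S=\mathbb Z_{N/2}\times\mathbb Z_2$, it must place its $N$ pixels with at most two in any slice. In both cases almost all maximal minors vanish.

## VIII. Conclusion

In one dimension, an interval of frequencies makes every maximal minor nonzero. We have shown that in two dimensions a convex aperture satisfying Assumption 3.1 makes almost every maximal minor nonzero, and that $k+O(\log N)$ such samples identify generic $k$-sparse images on almost all supports. For a rectangle of consecutive frequencies, the only obstructions to independence, up to constants, are the size of the support and its concentration on lines.

These results concern exact data, and give no bound on the smallest singular value. We also obtain no rate of convergence in Theorem 7.1. Finding that rate is an open problem. Another is the extension to three dimensions, which would require a counterpart of Lemma 5.1.

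## References

[1] S. Biswas, S. Dasgupta, M. Jacob and R. Mudumbai, "Spark under 2-D Fourier sampling," in *Proceedings of EUSIPCO*, 2015.

[2] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization," *Proceedings of the National Academy of Sciences*, vol. 100, pp. 2197–2202, 2003.

[3] B. Alexeev, J. Cahill and D. G. Mixon, "Full spark frames," *Journal of Fourier Analysis and Applications*, vol. 18, pp. 1167–1194, 2012.

[4] S. Jokar and V. Mehrmann, "Sparse representation of solutions of Kronecker product systems," arXiv:0902.4587, 2009.

[5] T. Sauer, "Prony's method in several variables: Symbolic solutions by universal interpolation," *Journal of Symbolic Computation*, vol. 84, pp. 95–112, 2018.

[6] B. Diederichs, M. N. Kolountzakis and E. Papageorgiou, "How many Fourier coefficients are needed?" arXiv:2107.10348, 2021.

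[7] J. A. Tropp, "On the linear independence of spikes and sines," arXiv:0709.0517, 2007.

[8] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," arXiv:1601.04689, 2016.

[9] H. D. Pfister, O. Sprumont and G. Zémor, "Classical tensor codes and quantum Tanner codes achieve capacity on erasure channels," arXiv:2611.14087, 2026.

[10] J. Komlós, "On the determinant of (0,1) matrices," *Studia Scientiarum Mathematicarum Hungarica*, vol. 2, pp. 7–21, 1967.

[11] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Advances in Mathematics*, vol. 218, pp. 600–633, 2008.

[12] Z. P. Liang and P. C. Lauterbur, *Principles of Magnetic Resonance Imaging: A Signal Processing Perspective*. Wiley-IEEE Press, 1999.

[13] F. Beukers and C. J. Smyth, "Cyclotomic points on curves," in *Number Theory for the Millennium I*. A K Peters, 2002, pp. 67–85.

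[14] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.

[15] D. Eisenbud, M. Green and J. Harris, "Cayley–Bacharach theorems and conjectures," *Bulletin of the American Mathematical Society*, vol. 33, pp. 295–324, 1996.

[16] J.-P. Kahane, "Sur les fonctions moyenne-périodiques bornées," *Annales de l'Institut Fourier*, vol. 7, pp. 293–314, 1957.

[17] A. Olevskii and A. Ulanovskii, *Functions with Disconnected Spectrum*. American Mathematical Society, 2016.

[18] S. Kunis, T. Peter, T. Römer and U. von der Ohe, "A multivariate generalization of Prony's method," *Linear Algebra and its Applications*, vol. 490, pp. 31–47, 2016.

[19] B. Green and T. Tao, "The primes contain arbitrarily long arithmetic progressions," *Annals of Mathematics*, vol. 167, pp. 481–547, 2008.

[20] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geometric and Functional Analysis*, vol. 4, pp. 455–481, 1994.

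[21] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, vol. 40, pp. 1740–1766, 2011.

[22] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[23] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
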